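# A Reflection Principle for Negative Transfer in Validation-Tuned Gaussian Linear Regression

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Parameter transfer moves a target model toward source models by an amount tuned on a validation set. We ask when the tuned model is free of negative transfer, whatever the sources. The setting is linear regression with Gaussian noise, with $n$ training and $m$ validation samples, each at least the number of predictors. The estimator moves the training least squares fit linearly toward the sources, with nonnegative weights that minimize validation error. Consider Gaussian random designs, or fixed designs with equal training, validation, and test second moments. We prove that the test error is stochastically no larger than that of the training fit, for all sources, if and only if $m\ge n$. The reason is a reflection principle: each harmful outcome is matched by a helpful outcome in which the two errors are exchanged, and for $m\ge n$ the helpful one is at least as likely. For $m\ge n$ we also find the exact worst-case probability of negative transfer, and a tail bound that involves neither the dimension nor the number of sources. For general full-rank fixed designs, with error measured on the pooled design, we find exactly how much damping restores safety.

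***Note to Practitioners*—** When a patient-specific model borrows from other patients, the data split decides whether validation protects against unhelpful sources. In the models studied here, holding out half of the target data is enough, however many sources are offered. With less than half, one distant source can cause harm. For fixed designs with matching second moments, a constant-damping form of the one-standard-error rule lowers the requirement to about 22.7%. All comparisons are with the model fitted to the training samples alone.

## I. INTRODUCTION

Yoon and Li [1] introduced positive transfer learning (PTL) to build patient-specific models for the telemonitoring of Parkinson's disease. It rests on Bayesian parameter transfer (BPT), which shrinks the target's regression coefficients toward those of source patients with a strength $\lambda$. For orthogonal designs, they showed that BPT is worse than single learning (SL) on the training set once $\lambda$ passes a threshold. The threshold depends on the unknown source–target difference. PTL therefore tunes $\lambda$ on a validation set, reduces it by a one-standard-error (OSE) rule, and screens out sources that bring little improvement.

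The theorem in [1] concerns a fixed $\lambda$, while the deployed model uses a tuned one. This raises the question we study: *what is the condition for negative transfer after tuning?* One might expect it to become stricter with more sources, since each source is another chance to overfit the validation set. For the linear transfer paths defined in Section III, the number of sources does not enter.

### A. Theory

For Gaussian random designs and balanced fixed designs, we prove a reflection inequality for the joint law of the SL and transfer errors. When $m\ge n$, it shows that nonnegative stacking, with or without clipping, is no worse than SL at any quantile. The condition $m\ge n$ is necessary. Under it, we also determine the worst case of the percentage of negative transfer, the metric used in the simulations of [1]. For exactly optimized convex weights, we prove weaker mean and tail guarantees under balanced designs.

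### B. Algorithm

For fixed designs with pooled prediction error, taking a fraction $c$ of the validated step is safe for all sources exactly when $c\le2\rho$. Here $\rho$ is the smallest share of information that the validation set holds in any direction. Screening the step does not move this threshold, unless it rejects every step. The OSE rule corresponds to $c=1-(4/45)^{1/4}$.

Section II discusses earlier work, and Section III defines the estimators. Section IV states the results, Section V gives examples, and Section VI concludes. Proofs of the theorems are in the Appendix.

## II. RELATED WORK

### A. Validation and Aggregation

Stacking with nonnegative weights goes back to Breiman [2]. Li et al. [3] used aggregation to guard against uninformative sources. The usual guarantee is an oracle inequality with a positive remainder. For example, $Q$-aggregation [4] comes within order $m^{-1}\log(1/\pi_j)$ of a candidate with prior weight $\pi_j$. For bounded losses and $K$ candidates, Lin and Li [5, Th. 3.2] bounded negative transfer by order $\sqrt{\log(K/\delta)/m}$ with probability $1-\delta$. These results do not need Gaussian models, but they leave the sign of the transfer effect open. Chen et al. [6] obtained an exact risk comparison for stacking nested regressions on a single sample.

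### B. Negative Transfer and Domination

Stein-type estimators give exact guarantees in expectation. Examples include multiple shrinkage [7], combinations of biased and unbiased estimators [8], data-enriched regression [9], and the recent methods of Wang and Lin [10] and Jing et al. [11]. They need no data split. They use specially designed shrinkage factors, and strict improvement requires at least three dimensions.

Domination at every quantile is more demanding. Brown and Hwang [12] showed that full-sample least squares cannot be improved in this sense under an orthonormal design. Kelly [13] proved a componentwise improvement of this kind for isotonic regression, where the constraint is known to hold.

In summary, we know of no earlier result that compares the whole error distribution of validation-tuned transfer with that of SL, for arbitrary sources and with no remainder. Our proof borrows face-by-face conditioning from order-restricted inference [14]. The resulting inequality is a weighted form of the joint likelihood ratio order [15], and it resembles Crooks' fluctuation relation [16].

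## III. VALIDATION-TUNED PARAMETER TRANSFER MODEL

The target has $Q$ predictors and follows $y=Xw_*+\varepsilon$, with independent $\mathcal N(0,\sigma^2)$ noise. The training and validation sets have sizes $n,m\ge Q$. Put $N=n+m$, $G_{tr}=X_{tr}^TX_{tr}$, and $G_{val}=X_{val}^TX_{val}$. The mean square prediction error of a fitted vector $w$ is
$$\mathrm{MSPE}(w)=\sigma^2+\|w-w_*\|_\Sigma^2,\qquad \|v\|_\Sigma^2=v^T\Sigma v.$$
We consider three kinds of design.

- **(F) Fixed.** Both design matrices have rank $Q$, and $\Sigma=(G_{tr}+G_{val})/N$.
- **(B) Balanced.** This is (F) with $G_{tr}/n=G_{val}/m=\Sigma$.
- **(R) Random.** The rows are i.i.d. $\mathcal N(0,\Sigma)$ and independent of the noise, with $\Sigma$ positive definite.

The source coefficients $\mu_1,\dots,\mu_K$ are arbitrary fixed vectors with convex hull $M$. Sources estimated from independent data are covered by conditioning.

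The SL estimate $w_0$ is least squares on the training set. We use BPT with the prediction-norm penalty:
$$\arg\min_w\big\{\|y_{tr}-X_{tr}w\|^2+\lambda\|X_{tr}(w-\mu)\|^2\big\}=w_0+t(\mu-w_0),\quad t=\frac{\lambda}{1+\lambda}.\tag{1}$$
This equals [1, eq. (7)] when $G_{tr}=nI$.

Let $V(w)=\|y_{val}-X_{val}w\|^2$. The *stacked estimator* is
$$\hat w=\arg\min\Big\{V(w):\ w=w_0+\sum_jt_j(\mu_j-w_0),\ t_j\ge0\Big\}.\tag{2}$$
It may overshoot the sources. To *clip* an estimate $w$, we replace it by the last point of the segment from $w_0$ to $w$ that lies in $C=\mathrm{conv}(\{w_0\}\cup M)$.

The clipped version $\bar w$ of $\hat w$ has the form (1), with $\mu\in M$ and $\lambda\in[0,\infty]$. For one source, $\bar w$ is exactly the full-range search over $\lambda\in[0,\infty]$. Neither estimator requires $\sigma$ or $\Sigma$.

## IV. DEVELOPMENT OF THE REFLECTION PRINCIPLE

### A. Risk of Negative Transfer After Tuning

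We measure errors on the scale
$$\ell(w)=\tfrac12\big(\mathrm{MSPE}(w)/\sigma^2-1\big)\ \text{ in (F)},\qquad \ell(w)=\tfrac12\log\big(\mathrm{MSPE}(w)/\sigma^2\big)\ \text{ in (R)}.$$
For an estimator $w$, let $\Delta=\ell(w)-\ell(w_0)$. Negative transfer is the event $\Delta>0$.

**Definition (Safety):** An estimator $w$ is *safe* if $\Pr(\mathrm{MSPE}(w)>x)\le\Pr(\mathrm{MSPE}(w_0)>x)$ for every $x$.

**Definition (Reflection):** An estimator $w$ has the *reflection property with exponent $\beta$* if, for every Borel $f\ge0$,
$$E\big[f(\ell(w_0),\ell(w))\,e^{\beta\Delta};\ \Delta>0\big]\le E\big[f(\ell(w),\ell(w_0));\ \Delta<0\big].\tag{3}$$
It has the *monotone* reflection property if (3) holds whenever $f$ is also nondecreasing in its second argument.

For $a<b$, inequality (3) says that an improvement from $b$ to $a$ is at least $e^{\beta(b-a)}$ times as likely as a deterioration from $a$ to $b$.

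Suppose that the monotone property holds with $\beta\ge0$. Taking $f(a,b)=1\{a\le x<b\}$ shows that $w$ is safe. Taking $f(a,b)=1\{b-a\ge\epsilon\}$ gives $e^{\beta\epsilon}\Pr(\Delta\ge\epsilon)\le\Pr(\Delta\le-\epsilon)$. Hence
$$\Pr(\Delta\ge\epsilon)\le\frac1{1+e^{\beta\epsilon}},\qquad\epsilon>0.\tag{4}$$

**Theorem 1 (Reflection Principle):** Assume (B) or (R). For all $Q$, $K$, $w_*$, and sources, $\hat w$ has the reflection property with exponent $m-n$. If $m\ge n$, then $\bar w$ has the monotone property with the same exponent. In that case both estimators are safe and satisfy (4) with $\beta=m-n$.

Appendix A gives the proof. Under (R) with $m\ge n$, the tail bound reads
$$\Pr\big(\mathrm{MSPE}(w)\ge\kappa\,\mathrm{MSPE}(w_0)\big)\le\frac1{1+\kappa^{(m-n)/2}},\qquad\kappa>1.\tag{5}$$

The next theorem shows that $m\ge n$ is necessary and identifies the worst-case percentage of negative transfer. Let
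$$q_{n,m}=\frac2\pi\arctan\sqrt{\frac nm}\ \text{ in (B)},\qquad q_{n,m}=\Pr\Big(\frac{|T_m|}{\sqrt m}>\frac{|T'_n|}{\sqrt n}\Big)\ \text{ in (R)},$$
where $T_m$ and $T'_n$ are independent Student variables with $m$ and $n$ degrees of freedom.

**Theorem 2 (Sharp Threshold and Percentage):** Assume (B) or (R), and let $w$ be $\hat w$ or $\bar w$.

1. If $m\ge n$, the supremum of $\Pr(\Delta>0)$ over $Q$, $K$, and the sources equals $q_{n,m}$.
2. If $m<n$, fix any $Q\le m$ and let a single source go to infinity along a ray. Then
$$\Pr(\Delta>0)\to q_{n,m}/2,\qquad\Pr(\Delta<0)\to(1-q_{n,m})/2,$$
and $q_{n,m}>1/2$. For a sufficiently distant source, $w$ is not safe, and its expected MSPE exceeds that of SL whenever the latter is finite.

The proof is in Appendix B.

### B. Damping, the OSE Rule, and Screening

Assume (F), and let $\rho$ be the smallest eigenvalue of $(G_{tr}+G_{val})^{-1}G_{val}$. Under (B), $\rho=m/N$. With $g=\hat w-w_0$, optimality in (2) gives
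$$V(w_0+cg)=V(\hat w)+(1-c)^2\|X_{val}g\|^2.\tag{6}$$

The OSE rule of [1] computes the standard deviation of the validation error over the steps that improve on SL. It then takes the smallest step within one standard deviation of the minimum. In (6), the improving steps are $0<c<2$. If they are weighted uniformly, $(1-c)^2$ has variance $4/45$, and the rule selects
$$c_0=1-(4/45)^{1/4}\approx0.454.$$
This leads to the following family of rules.

> **Algorithm 1** Damped and Screened Transfer
>
> **Input:** training and validation data; sources; $c\in(0,1]$; $\alpha\in[0,c(2-c))$.
>
> 1. Compute $w_0$, and compute $\hat w$ from (2).
> 2. Set $w=w_0+c(\hat w-w_0)$.
> 3. If $V(w_0)-V(w)\le\alpha V(w_0)$, reset $w=w_0$.
> 4. Optionally, clip $w$.
>
> **Output:** $w$.

By (6), a level $\alpha\ge c(2-c)$ would reject every step.

**Theorem 3 (Exact Amount of Damping):** Assume (F).

1. The unclipped output of Algorithm 1 has the reflection property with exponent $\beta=N(2\rho/c-1)$. If $c\le2\rho$, the clipped output has the monotone property, and both outputs are safe for all sources.
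2. If $c>2\rho$, there is a single source for which both outputs have larger expected MSPE than SL.
3. Apply the OSE and screening rules of [1] to the path (1) with one source. Let $\lambda$ range over an interval $[0,U]$, weighted by a positive continuous density when the standard deviation is computed. If $\rho<c_0/2\approx0.227$ and $0\le\alpha<c_0(2-c_0)\approx0.702$, there is a source for which the expected MSPE exceeds that of SL.

Appendix C contains the proof. Thus, under (B), a one-fifth validation share is too small for the OSE rule with a continuous search, even with the 10% screening level of [1].

The positive statement covers the constant damping $c_0$. We do not claim it for the literal OSE rule, whose damping varies with the weighting and truncation of the search range.

### C. Exactly Optimized Convex Weights

Let $\tilde w$ minimize $V$ over $C$. It equals $\bar w$ when $K=1$ or $\hat w\in C$, but it can differ otherwise. For $\tilde w$ we prove a weaker result.

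**Theorem 4:** Assume (B) and $m\ge n$. For all sources, $\tilde w$ satisfies $Ee^{(m-n)\Delta}\le1$, and hence $\Pr(\Delta\ge\epsilon)\le e^{-(m-n)\epsilon}$. Moreover,
$$E\,\mathrm{MSPE}(\tilde w)\le E\,\mathrm{MSPE}(w_0)-\frac{m-n}{N}\,E\|\tilde w-w_0\|_\Sigma^2.$$

This is proved in Appendix D.

## V. EXAMPLES

### A. Size of the Guarantees

The following values are computed from Theorems 1 and 2 with $n=50$. They apply to every $Q\le50$ and any number of sources.

| $m$ | 50 | 75 | 100 | 150 |
|---|---|---|---|---|
| Worst-case percentage of negative transfer, (B) | 50% | 43.6% | 39.2% | 33.3% |
| Bound on the chance that MSPE rises by 20% or more, (R) | 50% | 9.3% | 1.04% | 0.011% |

These guarantees leave room for large gains. Suppose that (B) holds and $w_*\in M$. Then $\hat w$ is obtained by fitting the validation data on $\mathrm{aff}(\{w_0\}\cup M)$ and projecting, in $\|\cdot\|_\Sigma$, onto a convex subset that contains $w_*$. This affine space has dimension at most $K$. The expected excess MSPE is therefore at most $K\sigma^2/m$, compared with $Q\sigma^2/n$ for SL.

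### B. A Validation Rule That Is Unsafe at Every Split

A large validation set does not protect every tuning rule. Assume (B) with $Q=1$, $\sigma=\Sigma=1$, $w_*=0$, and $\mu=R$. Let $w_1$ be the validation least squares fit. Suppose that validation only chooses between $w_0$ and $\mu$.

The expected gain over SL is at most $E[w_0^2;|w_0|>R]$. On the event $\{2w_1-w_0>R,\ |w_0|<R-1\}$, the rule chooses $\mu$ and loses at least $1$. Since $2w_1-w_0$ has a larger variance than $w_0$, the loss dominates as $R\to\infty$. This rule is therefore unsafe for every $m$ and $n$, in the same way as pretest estimators [10, Prop. 1].

## VI. CONCLUSION

Under Gaussian random or balanced fixed designs, nonnegative stacking is safe for all sources exactly when at least half of the target data is held out. For general fixed designs with pooled prediction error, the damped rule is safe exactly when $c\le2\rho$. Both results come from a reflection along the line of transfer.

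We have not proved quantile safety for $\tilde w$ with several sources. Our results also do not cover the curved paths produced by isotropic penalties on nonorthonormal designs, or the sparse version of PTL.

## APPENDIX

By an affine change of parameters and a rescaling, we take $w_*=0$, $\Sigma=I$, and $\sigma=1$. Let $w_1$ be the unrestricted validation least squares fit. Let $p_{tr}$ and $p_{val}$ be the densities of $w_0$ and $w_1$.

### A. Proof of Theorem 1

For an affine subspace $A$ with direction space $\vec A$, let $w_A$ minimize $V$ on $A$. Put $r_A=X_{val}^T(y_{val}-X_{val}w_A)$, so that $r_A\perp\vec A$. The first lemma collects classical regression facts.

**Lemma 1:** Fix $A$ of dimension $k\ge1$. Under (F) or (R), $w_A$ is independent of $(r_A,V(w_A))$, and its density on $A$ is proportional to $p_{val}$. Moreover,
$$p_{val}(w)\propto e^{-w^TG_{val}w/2}\ \text{ in (F)},\qquad p_{val}(w)\propto(1+\|w\|^2)^{-(m+1)/2}\ \text{ in (R)}.$$
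For fixed $v\notin\vec A$, we have $r_A^Tv\ne0$ almost surely.

*Proof:* Under (F), $X_{val}w_A$ is the projection of a standard Gaussian vector onto $X_{val}A$. This gives the density and the independence from the residual. If $v\notin\vec A$, then $X_{val}v\notin X_{val}\vec A$, so $r_A^Tv$ is a nondegenerate Gaussian variable. Conditioning on the design gives the last claim under (R) as well.

Under (R), rotate so that $A=\mathbb R^k\times\{a\}$, and split $X_{val}=(X_1,X_2)$. Put $e=\varepsilon-X_2a$, and let $\Pi$ project onto the columns of $X_1$. The rows of $(X_2,e)$ are i.i.d. centered Gaussian and independent of $X_1$.

Given $X_1$, the Gram matrix of $(I-\Pi)(X_2,e)$ is independent of $\Pi e$, and its law does not depend on $X_1$. This matrix determines $(r_A,V(w_A))$, while $(X_1,\Pi e)$ determines $w_A$. Independence follows.

Write $w_A=(b,a)$ and $\kappa=1+\|a\|^2$. Given $W=X_1^TX_1$, we have $b\sim\mathcal N(0,\kappa W^{-1})$. Integrating against the Wishart density gives a density for $b$ proportional to
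$$\int(\det W)^{(m-k)/2}e^{-\frac12\mathrm{tr}\,W(I+bb^T/\kappa)}\,dW\ \propto\ (\kappa+\|b\|^2)^{-(m+1)/2}.\qquad\blacksquare$$

The same formulas describe $p_{tr}$. Thus $p_{tr}\propto e^{-n'\ell}$ and $p_{val}\propto e^{-m'\ell}$, where $(n',m')=(n,m)$ under (B) and $(n',m')=(n+1,m+1)$ under (R).

**Lemma 2 (Reduction to a Line):** Assume (F) or (R). On $\{\hat w\ne w_0\}$, write
$$w_0=z+\xi u,\qquad\hat w=z+\eta u,\qquad\|u\|=1,\quad z\perp u,\quad\xi<\eta.$$
There is a random element $\Xi$, which determines $z$, $u$, and $V(\hat w)$, such that the conditional density of $(\xi,\eta)$ given $\Xi$ is
$$\phi(\xi,\eta)\propto J(\xi)\,(\eta-\xi)^{k-1}\,p_{tr}(z+\xi u)\,p_{val}(z+\eta u),\qquad\xi<\eta.\tag{7}$$
Here $k\in\{1,\dots,Q\}$ and the function $J\ge0$ depend on $\Xi$, and $J$ is nonincreasing.

*Proof:* *1) Partition by the active sources.* For nonempty $S\subset\{1,\dots,K\}$, define
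$$\mathcal K_S(x)=\Big\{\sum_{j\in S}t_j(\mu_j-x):\ \text{all }t_j>0\Big\},\qquad A=\mathrm{aff}(w_0,\mu_j:j\in S).$$
Let $\Omega_S$ be the event that

(i) $w_A-w_0\in\mathcal K_S(w_0)$, and

(ii) $r_A^T(\mu_j-w_0)<0$ for all $j\notin S$.

On $\Omega_S$, the optimality conditions for (2) hold, so $\hat w=w_A$. Also, $S$ is then the set of $j$ for which $\nabla V(\hat w)\perp\mu_j-w_0$. The events $\Omega_S$ are therefore disjoint.

Conversely, suppose that $\hat w\ne w_0$. In the cone generated by all $\mu_j-w_0$, take the face whose relative interior contains $\hat w-w_0$. Let $S$ index the generators in this face. Its relative interior is $\mathcal K_S(w_0)$, so $\hat w=w_A$ and (i) holds.

A face is the intersection of the cone with the span of that face. Hence the other generators lie outside $\vec A$. Optimality gives the weak inequalities in (ii), and Lemma 1, applied given $w_0$, makes them strict almost surely. Thus the $\Omega_S$ partition $\{\hat w\ne w_0\}$ up to a null set.

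*2) Condition on the affine hull.* Fix $S$, and let $L=\mathrm{aff}(\mu_j:j\in S)$.

If $L\ne\mathbb R^Q$, then $w_0\notin L$ almost surely. Let $h(x)$ be the distance from $x$ to $L$, and let $\omega$ be the unit normal from $L$ toward $w_0$. Given $\omega$, the space $A$ is fixed and has dimension $k=\dim L+1$. By polar coordinates normal to $L$, the conditional density of $w_0$ on $A_+=L+(0,\infty)\omega$ is proportional to $h^{Q-k}p_{tr}$.

If $L=\mathbb R^Q$, the same statement holds with $A_+=A=\mathbb R^Q$, $k=Q$, $h\equiv1$, and constant $\omega$.

Given $\omega$, Lemma 1 shows that $w_0$, $w_A$, and $(r_A,V(w_A))$ are independent. Since $r_A\perp\vec A$, condition (ii) depends only on $(\omega,r_A)$. Condition on $(\omega,r_A,V(w_A))$ and on $\Omega_S$. Then $(w_0,\hat w)$ has a density on $A\times A$ proportional to
$$h(x)^{Q-k}\,1\{x\in A_+,\ w-x\in\mathcal K_S(x)\}\,p_{tr}(x)\,p_{val}(w).$$

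*3) Condition on the line.* Polar coordinates for $w-x$ give
$$dx\,dw=(\eta-\xi)^{k-1}\,d\xi\,d\eta\,dz\,du.$$
With $\Xi=(S,\omega,r_A,V(w_A),z,u)$, we obtain (7), where
$$J(\xi)=h(x)^{Q-k}\,1\{x\in A_+,\ u\in\mathcal K_S(x)\},\qquad x=z+\xi u.$$

Suppose that $J(\xi)>0$. Then $u$ points from $x$ to a convex combination $\mu$ of the sources in $S$ whose weights are all positive. For $\xi'<\xi$ and $x'=z+\xi'u$, we have $\mu-x'=\theta(\mu-x)$ with $\theta>1$. Hence $u\in\mathcal K_S(x')$. Since $\mu\in L$, also $x'\in A_+$ and $h(x')\ge h(x)$. Therefore $J(\xi')\ge J(\xi)$. ∎

We now prove the theorem. Outcomes with $\hat w=w_0$ contribute nothing to (3), so we condition on $\Xi$. Write $\ell(\xi)$ for $\ell(z+\xi u)$. This is an even function that is strictly increasing in $|\xi|$.

Negative transfer for $\hat w$ is the region $H=\{\eta>|\xi|\}$. The map
$$\Theta(\xi,\eta)=(-\eta,-\xi)$$
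preserves Lebesgue measure and the difference $\eta-\xi$, and it exchanges the two errors. On $H$ we have $-\eta<\xi$, so $J(-\eta)\ge J(\xi)$. By (7),
$$\phi(\Theta(\xi,\eta))\ge e^{(m-n)(\ell(\eta)-\ell(\xi))}\,\phi(\xi,\eta)\qquad\text{on }H.\tag{8}$$
Multiply by $f(\ell(\xi),\ell(\eta))$, integrate over $H$, and average over $\Xi$. This proves (3) for $\hat w$.

For $\bar w$, let $\tau$ be the largest coordinate of a point of $M$ on the line. It is determined by $\Xi$, and $\tau>\xi$ almost surely. The coordinate of $\bar w$ is $\bar\eta=\min(\eta,\tau)$, so negative transfer is the region $\bar H=\{\bar\eta>|\xi|\}\subset H$.

On $\bar H$ we have $\ell(\bar\eta)\le\ell(\eta)$. If $m\ge n$ and $f$ is nondecreasing in its second argument, (8) bounds the conditional left side of (3) by
$$\int_{\bar H}f(\ell(\xi),\ell(\eta))\,\phi\circ\Theta=\int_{\Theta\bar H}f(\ell(\eta),\ell(\xi))\,\phi.$$
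On $\bar H$ we also have $-\xi<\tau$. Hence clipping is inactive on $\Theta\bar H$, and the last integral is at most the conditional right side of (3). ∎

### B. Proof of Theorem 2

Under (R), divide the line coordinates by $\sqrt{1+\|z\|^2}$. Up to an additive constant, the error scale on the line is then $\ell_1(\xi)=\xi^2/2$ under (B) and $\ell_1(\xi)=\frac12\log(1+\xi^2)$ under (R).

Let $\nu_k$ be the law (7) with $J\equiv1$. It is normalizable because $k-1<\min(n,m)$. By symmetry, $\nu_1(H)=q_{n,m}$. We twice use the fact that a nondecreasing and a nonincreasing function of one variable have nonpositive covariance.

*1) Remove $J$.* For $\xi'>\xi$, the ratio
$$1\{\eta>\xi'\}\Big(\frac{\eta-\xi'}{\eta-\xi}\Big)^{k-1}$$
is nondecreasing in $\eta>\xi$. Under $\nu_k$, the law of $\eta$ given $\xi$ is therefore stochastically increasing in $\xi$. It follows that $\nu_k(H\mid\xi)=\nu_k(\eta>-\xi\mid\xi)$ is nondecreasing. Reweighting by the nonincreasing function $J$ gives $\Pr(H\mid\Xi)\le\nu_k(H)$.

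*2) Remove $k$.* Assume $m\ge n$. Let $a$ and $a+d$ be the smaller and the larger of $\ell_1(\xi)$ and $\ell_1(\eta)$. Let $\chi$ be the inverse of $\ell_1$ on $[0,\infty)$, and put $x=\chi(a)$ and $y=\chi(a+d)$.

The harmful configurations of $(\xi,\eta)$ are $(\pm x,y)$, and the helpful ones are $(-y,\pm x)$. In both cases, the factors $(\eta-\xi)^{k-1}$ sum to
$$W=(y+x)^{k-1}+(y-x)^{k-1}.$$
Thus $\nu_k(H\mid a,d)=1/(1+e^{(m-n)d})$. Writing $E_1$ for expectation under $\nu_1$, we get
$$\nu_k(H)=E_1\Big[\frac W{1+e^{(m-n)d}}\Big]\Big/E_1W.\tag{9}$$

The weight $W$ is a polynomial in $x$ and $y$ with nonnegative coefficients, so it is nondecreasing in $a$ and $d$. Under $\nu_1$, the density of $a$ given $d$ is proportional to
$$e^{-(n'+m')a}\,\chi'(a)\,\chi'(a+d).$$
Here $\chi'(a)=(2a)^{-1/2}$ under (B), and $\chi'(a)=e^a(1-e^{-2a})^{-1/2}$ under (R). Both functions are log-convex, so the law of $a$ given $d$ increases with $d$ in likelihood ratio order.

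Hence $E_1[W\mid d]$ is nondecreasing, and (9) gives $\nu_k(H)\le\nu_1(H)=q_{n,m}$. Since $\bar H\subset H$, the bound holds for both estimators.

For sharpness, take $Q=1$ and sources $\pm R$. As $R\to\infty$, both estimators equal $w_1$ with probability tending to one, and $\Pr(|w_1|>|w_0|)=q_{n,m}$.

*3) The case $m<n$.* Fix a unit vector $u$, and let the source go to infinity in direction $u$. Write $w_0=z+\xi u$ with $z\perp u$. Let $z+\eta u$ minimize $V$ on the line $z+\mathbb Ru$.

By Lemma 1, $\xi$ and $\eta$ are independent given $z$, with symmetric densities proportional to $e^{-n'\ell}$ and $e^{-m'\ell}$. Since $m<n$, $|\eta|$ is strictly larger than $|\xi|$ in likelihood ratio order. In particular, $q_{n,m}>1/2$.

Both estimators converge almost surely to $w_\infty=z+\max(\xi,\eta)u$. When $\eta<\xi$, they eventually equal $w_0$. The limiting harmful and helpful events are $\{\eta>|\xi|\}$ and $\{\xi<-|\eta|\}$, which have the stated probabilities.

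Given the two magnitudes, $|\max(\xi,\eta)|$ equals each of them with probability $1/2$. The law of $\mathrm{MSPE}(w_\infty)$ is therefore the equal mixture of the laws of $\mathrm{MSPE}(w_0)$ and $\mathrm{MSPE}(z+\eta u)$. This mixture is continuous and strictly stochastically larger than the SL law, so safety eventually fails. Fatou's lemma gives the claim about expectations. ∎

### C. Proof of Theorem 3

*1) Sufficiency.* Condition on $\Xi$, and put
$$s=\eta-\xi,\qquad\zeta=\xi+cs,\qquad\rho_u=u^TG_{val}u/N\ge\rho.$$
Since $G_{tr}+G_{val}=NI$, completing the square in (7) shows that $(\xi,\zeta)$ has a density of the form
$$J(\xi)\,\psi(s)\,e^{-N(\xi+\rho_us)^2/2}$$
for some function $\psi\ge0$.

By (6), the screening decision depends only on $(\Xi,s)$. The map $(\xi,\zeta)\mapsto(-\zeta,-\xi)$ preserves $s$, so it preserves this decision. On the harmful region $\{\zeta>|\xi|\}$, the map does not decrease $J$. It increases the logarithm of the Gaussian factor by
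$$\frac N2\big[(\xi+\rho_us)^2-(\rho_us-\zeta)^2\big]=N\Big(\frac{2\rho_u}c-1\Big)\frac{\zeta^2-\xi^2}2\ \ge\ \beta\Delta.$$
This is (8) with $\zeta$ in place of $\eta$ and $\beta$ in place of $m-n$. The rest of Appendix A applies, restricted to the outcomes that pass screening.

*2) Necessity.* Put $D=w_1-w_0$ and $w_p=w_0+G_{val}D/N$. The pooled estimate $w_p$ has law $\mathcal N(0,I/N)$ and is independent of $(D,V(w_1))$.

Let $u$ be a unit eigenvector of $G_{val}$ with eigenvalue $N\rho$. Take $\mu=Ru$, and put $s=u^TD$. As $R\to\infty$, the step $w-w_0$ converges almost surely to $csu\,1_{\mathcal P}$, with or without clipping, where
$$\mathcal P=\big\{s>0,\ \ c(2-c)N\rho s^2>\alpha\,(D^TG_{val}D+V(w_1))\big\}.$$
This event has positive probability because $\alpha<c(2-c)$.

The steps satisfy $\|X_{val}(w-w_0)\|\le\|X_{val}D\|$, so dominated convergence applies. Using $u^Tw_0=u^Tw_p-\rho s$, we obtain
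$$E\,\mathrm{MSPE}(w)-E\,\mathrm{MSPE}(w_0)\ \to\ c(c-2\rho)\,E[s^2;\mathcal P].\tag{10}$$
The limit is positive when $c>2\rho$.

*3) The OSE rule.* Use the same source. If $s<0$, eventually no positive $\lambda$ improves on SL, and there is no transfer.

If $s>0$, the validation minimizer $t^*$ on (1) is eventually positive and tends to zero. The improving set is then $0<t<2t^*$. Because the weighting density is positive and continuous at zero, the law of $t/t^*$ on this set tends to the uniform law on $(0,2)$. By (6), the selected value of $t/t^*$ tends to $c_0$. The same bound on the steps holds, so (10) follows with $c=c_0$. ∎

### D. Proof of Theorem 4

The argument is a Gaussian change of variables in the style of Ramer [17]. Keep $D$ and $w_p$ from Appendix C, and condition on $D$. Regard $g=\tilde w-w_0$ as a function of $x=w_0=w_p-\rho D$.

Under (B), $x+g$ is the Euclidean projection of $x+D$ onto $\mathrm{conv}(\{x\}\cup M)$. Hence $g$ is continuous and semialgebraic, and $D^Tg\ge\|g\|^2$. In particular, $\|g\|\le\|D\|$.

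*1) Compute the Jacobian.* By Carathéodory's theorem, $x+g$ lies in the relative interior of a simplex with vertices among $x,\mu_1,\dots,\mu_K$. It is then the projection of $x+D$ onto the affine hull of that simplex.

Each choice of vertices defines a semialgebraic set of points $x$. Let $O$ be the union of the interiors of these finitely many sets. Its complement has dimension less than $Q$. There are three cases on $O$.

- If $x$ is the only vertex, then $g=0$.
- If $x$ is not a vertex, then $\nabla g=\Pi-I$ for a fixed orthogonal projection $\Pi$.
- Otherwise, $g=\Pi D$ with $\Pi=ZZ^+$, where $Z$ has columns $\mu_j-x$ for the other vertices.

In the last case, differentiating the projection gives
$$\nabla g=-t(I-\Pi)-(Z^+)^T\mathbf 1\,D^T(I-\Pi),\qquad t=\mathbf 1^TZ^+D\ge0.$$
This matrix vanishes on the range of $\Pi$ and acts as $-t$ modulo that range. In every case, therefore, the eigenvalues of $\nabla g$ are real and nonpositive.

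*2) Change variables.* For $s\ge0$, the map $\Phi(x)=x-sg(x)$ has $\det\nabla\Phi\ge1$ on $O$. It is a bounded continuous perturbation of the identity, so it has degree one. The set $\Phi(O^c)$ is null, since semialgebraic maps do not increase dimension.

Every point outside $\Phi(O^c)$ has only preimages of local degree $+1$, and so it has exactly one preimage. Let $\gamma$ be the density of $w_p$. The change of variables formula gives
$$E\big[e^{N(s\,w_p^Tg-s^2\|g\|^2/2)}\mid D\big]=\int\gamma(\Phi(x)+\rho D)\,dx\le1.\tag{11}$$

*3) Conclude.* Put $\delta=2\rho-1=(m-n)/N$. Then
$$\Delta=w_p^Tg-\rho D^Tg+\tfrac12\|g\|^2\le w_p^Tg-\tfrac\delta2\|g\|^2.$$
Taking $s=\delta$ in (11) gives $Ee^{(m-n)\Delta}\le1$. Applying Jensen's inequality to (11) and letting $s\downarrow0$ gives $E\,w_p^Tg\le0$. Hence $2E\Delta\le-\delta E\|g\|^2$, which is the risk bound. ∎
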